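# Twice the Sparsity Is Necessary and Sufficient for Tracking Linear Classifiers at the Dense Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many non-zero weights an online classifier needs in order to track a drifting classifier with $s$ non-zero weights. For the regularized hinge loss, a randomized learner with $2s$ weights achieves shifting regret $\tilde O(1+T^{1/3}\mathcal S_T^{2/3})$, where $\mathcal S_T$ is the unknown total shift. This is the optimal rate for dense learners, and it depends on neither $s$ nor the dimension. With $2s-1$ weights and a small regularization parameter, every learner suffers regret $\Omega(\sqrt{T(1+\mathcal S_T)})$. More generally, we find the minimax shifting regret for every budget $k\ge s$, up to a factor $\log^4T$. For smooth losses the transition occurs already at $k=s+1$. The learners behind these results are not efficient, and for the hinge loss this is unavoidable unless NP = RP. For smooth losses with per-example condition number $1+\kappa$, we also give an efficient learner that reaches the optimal rate with $s+\lceil\min\{\kappa,\sqrt{\kappa s}\}\rceil$ weights.**

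***Index Terms*—sparse online learning, shifting regret, minimax rates, concept drift.**

## I. Introduction

An online classifier for a high-dimensional stream has two tasks. It should use few features, so that its predictions are cheap and interpretable. It should also follow a target that moves. Zhai *et al.* [1] studied the two tasks together for the regularized hinge loss. Their algorithm SALC takes a gradient step and then removes small weights within an error tolerance. With a step-size tuned to the total shift $\mathcal S_T$, its shifting regret is of order $\sqrt{T(1+\mathcal S_T)}$. The analysis gives no bound on the number of weights that remain.

Other approaches leave a similar gap. Methods based on $\ell_1$ shrinkage [2], [3] do not enforce a budget. Deterministic truncation [4] enforces one, but must then suffer linear regret (Section II). Sparsifying a dense model by sampling [5] adds an error in every round. Aggregating over all supports [6] pays a factor that grows with the dimension.

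Meanwhile, dense learners can exploit the curvature of the regularizer and achieve $\tilde O(1+T^{1/3}\mathcal S_T^{2/3})$ [7], [8]. This raises a basic question: *what does a budget of $k$ weights cost when the target has $s$ weights, and when does it cost nothing?*

We make the following contributions.

1) We determine the minimax shifting regret for all $s$, $k$, $T$ and $\mathcal S_T\le S$, up to logarithmic factors in $T$ (Theorems 1 and 2). In the units of Section II, and in the worst case over the regularization parameter, it is as follows.

| Budget | Minimax shifting regret |
|---|---|
| $k=s$ | $\sqrt{T(1+S)}$ |
| $k=s+r$, $0<r<s$ | $\min\{\sqrt{T(1+S)},\ \frac sr+(\frac srTS^2)^{1/3}+\sqrt{T\rho(\rho+S)}\}$, where $\rho^2=\frac1r-\frac1s$ |
| $k\ge2s$ | $1+T^{1/3}S^{2/3}$ |

2) We deduce an exact threshold. For the hinge loss, $2s$ weights give the dense rate and $2s-1$ do not. For smooth losses, one spare weight already gives the dense dependence on $T$ and $S$.

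3) For smooth losses, such as the logistic loss, we give an efficient algorithm whose sparsity overhead is *additive* in the condition number (Theorem 3). For general objectives, the best known overhead is multiplicative, even offline [9].

Section II defines the problem. Sections III and IV give the upper and lower bounds, and Section V treats computation. Section VI discusses earlier work and the origin of our tools. Section VII concludes.

## II. Notation and problem definition

We write $\|\cdot\|$ for the $\ell_2$ norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. A vector is *$k$-sparse* if it has at most $k$ non-zero entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $T\ge2$ and put $L=\ln(3T)$.

A stream consists of examples $(x_t,y_t)$ with $\|x_t\|\le R$ and $y_t=\pm1$. The loss of $w$ in round $t$ is $\frac\lambda2\|w\|^2+\ell_0(y_tw^\top x_t)$, where $\ell_0$ is convex and 1-Lipschitz. The setting of [1] is the hinge loss $\ell_0(m)=\max\{0,1-m\}$.

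We measure weights in units of $R/\lambda$ and losses in units of $R^2/\lambda$. With $\gamma=\lambda/R^2$ and $z_t=y_tx_t/R\in\mathbb B$, the loss becomes
$$f_t(w)=f(w;z_t)=\tfrac12\|w\|^2+\ell(w^\top z_t),\qquad \ell(m)=\gamma\,\ell_0(m/\gamma).$$
The function $\ell$ is again convex and 1-Lipschitz, and the hinge loss becomes $\max\{0,\gamma-m\}$. We call $\ell$ *$\kappa$-smooth* if $\ell'$ is $\kappa$-Lipschitz. For the logistic loss, $\kappa=R^2/(4\lambda)$.

A *$k$-sparse learner* maps $z_1,\dots,z_{t-1}$ to a distribution $p_t$ on $k$-sparse vectors, and predicts with $w_t\sim p_t$. It therefore selects its features before it sees $x_t$. Its shifting regret against $s$-sparse comparators $u_1,\dots,u_T$, whose supports may change freely, is
$$\mathrm{Regret}^T=\sum_{t=1}^T\mathbb E_{w\sim p_t}f_t(w)-\sum_{t=1}^Tf_t(u_t),\qquad \mathcal S_T=\sum_{t=1}^{T-1}\|u_t-u_{t+1}\|.$$

If $\|w\|>1$, then $f_t(w)-f_t(w/\|w\|)\ge\frac12(\|w\|-1)^2$. Projection onto $\mathbb B$ also preserves supports and does not increase $\mathcal S_T$. Hence all predictors and comparators may be taken in $\mathbb B$.

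Randomization is necessary. Against a deterministic learner, let $z_t$ be one of the first $k+1$ basis vectors that lies outside the support of $w_t$. With the hinge loss, the learner pays at least $\gamma$ in each round. Some basis vector $e_i$ occurs at least $T/(k+1)$ times, so the regret against $\min\{\gamma,\frac1{k+1}\}e_i$ is linear in $T$.

For $k>s$, define
$$r=\min\{k-s,\,s\},\qquad\alpha=\frac rs,\qquad\rho=\sqrt{\frac1r-\frac1s},$$
$$X(S)=\frac1\alpha+\Big(\frac{TS^2}\alpha\Big)^{1/3},\qquad Y(S)=\sqrt{T\rho(\rho+S)},$$
$$\Phi(S)=\min\big\{\sqrt{T(1+S)},\ X(S)+Y(S)\big\}.$$
For $k=s$, set $\alpha=0$, $X=\infty$ and $\Phi(S)=\sqrt{T(1+S)}$.

## III. Tracking with spare features

A dense learner benefits from curvature by averaging competing models. Averaging enlarges supports, so we first ask how much of this benefit $r$ spare features can recover. Lemma 1 is the pivotal sampling of [10], [11], whose short proof we include.

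**Lemma 1.** *Let $v\in\mathbb R^d$. Let $q_i\in(0,1]$, for $i\in\operatorname{supp}v$, have sum at most an integer $n$. There is a random $n$-sparse vector $\hat v$, supported in $\operatorname{supp}v$, such that $\mathbb E\hat v=v$,*
$$\operatorname{Var}(\hat v_i)=v_i^2(1/q_i-1),\qquad\text{and}\qquad\operatorname{Var}(\hat v^\top z)\le2\max_i\operatorname{Var}(\hat v_i)\quad\text{for all }z\in\mathbb B.$$

*Proof.* Add a dummy entry that rounds the sum up to an integer. While two entries are fractional, move them in opposite directions by a mean-zero random amount, so that both stay in $[0,1]$ and one becomes integral. Each entry is a martingale, and each product of two distinct entries is a supermartingale.

The final 0–1 vector $\xi$ therefore has mean $q$, constant sum, and non-positive covariances. Its covariance matrix $K$ has zero row sums, so for every vector $a$,
$$a^\top Ka=\sum_{i<j}|K_{ij}|(a_i-a_j)^2\le2\sum_iK_{ii}a_i^2.$$
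Take $\hat v_i=\xi_iv_i/q_i$ and $a_i=z_iv_i/q_i$, with $a_i=0$ for the dummy entry. □

**Lemma 2.** *Let $k>s$, and let $u,u'\in\mathbb B$ be $s$-sparse with $D=\|u-u'\|\ge12\rho$. There are $\theta\in[0,1]$ and a random $k$-sparse $w\in\mathbb B$ such that*
$$\mathbb Ef(w;z)\le(1-\theta)f(u;z)+\theta f(u';z)-\frac{\alpha}{16}D^2\qquad\text{for all }z\in\mathbb B.\tag{1}$$
*If $\ell$ is $\kappa$-smooth, the same holds with $(\alpha,\rho)$ replaced by $(\alpha_\kappa,0)$, where $1/\alpha_\kappa=1/\alpha+2\kappa\rho^2$.*

*Proof.* We may assume $D>0$. Let $v$ be the part of $u'$ outside $\operatorname{supp}u$. Then $v$ is $s$-sparse and $\|v\|\le D$. Choose
$$q_i=\frac{v_i^2}{v_i^2+\rho^2D^2},$$
which gives every coordinate of $\operatorname{supp}v$ the same variance $\rho^2D^2$. Since $q_i$ is concave and non-decreasing in $v_i^2$,
$$\sum_iq_i\le s\cdot\frac{D^2/s}{D^2/s+\rho^2D^2}=r.$$
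Let $\hat v$ be the $r$-sparse vector of Lemma 1, and put
$$w=(1-\theta)u+\theta u'+\theta(\hat v-v).$$
This vector is supported in $\operatorname{supp}u\cup\operatorname{supp}\hat v$, so it is $k$-sparse. Using $s\rho^2=1/\alpha-1$,
$$\begin{aligned}\mathbb E\|w\|^2&\le(1-\theta)\|u\|^2+\theta\|u'\|^2-\theta(1-\theta)D^2+\theta^2s\rho^2D^2\\&=(1-\theta)\|u\|^2+\theta\|u'\|^2-\theta(1-\theta/\alpha)D^2.\end{aligned}$$
Moreover, $\operatorname{Var}(w^\top z)\le2\theta^2\rho^2D^2$. By convexity of $\ell$,
$$\mathbb Ef(w;z)\le(1-\theta)f(u;z)+\theta f(u';z)-\tfrac\theta2(1-\theta/\alpha)D^2+E,$$
where $E=\sqrt2\,\theta\rho D$ in the Lipschitz case and $E=\kappa\theta^2\rho^2D^2$ in the smooth case.

In the first case, $\theta=\alpha/2$ gives the gain $\frac\alpha8D(D-4\sqrt2\rho)\ge\frac\alpha{16}D^2$. In the second, $\theta=\alpha_\kappa/2$ gives the gain $\alpha_\kappa D^2/8$. Finally, project $w$ onto $\mathbb B$. □

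The next lemma bounds how well a drifting classifier can fit random signs. The bound scales with its distance to a moving center and does not involve the dimension.

**Lemma 3.** *Let $(\mathcal G_t)$ be a filtration. Let $\varepsilon_t$ be a $\mathcal G_t$-measurable sign that is uniform given $\mathcal G_{t-1}$, and let $z_t,c_t\in\mathbb B$ be $\mathcal G_{t-1}$-measurable. With probability at least $1-1/T$, for all $u_1,\dots,u_T\in\mathbb B$ and all $b\in[1/T,2]$,*
$$\Big|\sum_t\varepsilon_t\big(\ell(u_t^\top z_t)-\ell(c_t^\top z_t)\big)\Big|\le CL^2\sqrt{\Big(1+\frac{\mathcal S_T}b\Big)\sum_t\max\{\|u_t-c_t\|,b\}^2}.$$

*Proof.* See Appendix A. □

Let $\mathcal U$ and $\mathcal W$ be the sets of $s$-sparse and $k$-sparse vectors in $\mathbb B$. Let $\mathcal Z\subset\mathbb B$ be a finite $1/T$-net, and let $C_0$ be a sufficiently large absolute constant. On sequences from $\mathcal Z$, define
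$$V_T(z_{1:T})=\sup_{u_{1:T}\in\mathcal U^T}\Big\{-\sum_tf(u_t;z_t)-C_0L^4\Phi(\mathcal S_T)\Big\},$$
$$V_{t-1}(z_{1:t-1})=\min_{p}\max_{z\in\mathcal Z}\big\{\mathbb E_{w\sim p}f(w;z)+V_t(z_{1:t-1},z)\big\},\tag{2}$$
where $p$ ranges over finitely supported distributions on $\mathcal W$.

**Algorithm 1: Minimax sparse classifier**

For $t=1,\dots,T$:

1. Let $p_t$ attain the minimum in (2) for the recorded history.
2. Predict with $w_t\sim p_t$.
3. Receive $z_t$ and record its nearest point in $\mathcal Z$.

**Theorem 1.** *For every convex 1-Lipschitz $\ell$, every dimension and every $k\ge s$, Algorithm 1 satisfies*
$$\mathrm{Regret}^T\le CL^4\,\Phi(\mathcal S_T)$$
*for all streams and all $s$-sparse comparator sequences. If $\ell$ is $\kappa$-smooth and $k>s$, the same holds when $\Phi$ is defined with $(\alpha_\kappa,0)$ in place of $(\alpha,\rho)$.*

*Proof.* See Appendix B. □

**Remarks** The learner does not know $\mathcal S_T$. For $k=2s$, its regret in the original units is
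$$O\Big(L^4\Big[\frac{R^2}\lambda+\Big(\frac{R^4T\mathcal S_T^2}\lambda\Big)^{1/3}\Big]\Big).$$
For a smooth loss and $k=s+1$, we have $1/\alpha_\kappa\le s+2\kappa$. The normalized regret is then $\tilde O\big(s+\kappa+((s+\kappa)T\mathcal S_T^2)^{1/3}\big)$.

The proof uses sparsity only through (1), and the midpoint of $u$ and $u'$ always satisfies (1) with $\alpha=1$. So *any* compact class $\mathcal U\subset\mathbb B$ can be tracked at the dense rate by predicting with midpoints of two of its members. For example, rank $2s$ suffices to track matrix classifiers of rank $s$.

## IV. A matching lower bound

The terms $X$ and $Y$ have different causes. The term $X$ reflects that $r$ spare features recover only an $\alpha$ fraction of the curvature. The term $Y$ comes from the kink of the hinge loss, which penalizes an incomplete average of two models at first order. When the models are within distance about $\rho$, this penalty outweighs the second-order benefit of averaging.

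**Theorem 2.** *Let $d\ge2s$, $k\ge s$ and $0\le S\le T$. In each case below, every $k$-sparse learner has the stated regret on some stream, against some $s$-sparse sequence with $\mathcal S_T\le S$.*

1) *For the hinge loss with $\gamma=1$, and for the linear loss $\ell(m)=1-m$,*
$$\mathrm{Regret}^T\ge c\min\big\{\sqrt{T(1+S)},\,X(S)\big\}.$$
2) *If $s<k<2s$, then for the hinge loss with $\gamma=\rho/48$,*
$$\mathrm{Regret}^T\ge c\min\{\rho T,\,Y(S)\}.$$

*Consequently, for one of these values of $\gamma$, the minimax regret under the hinge loss is at least $c\,\Phi(S)$.*

*Proof.* See Appendix C. □

**Corollary 1.** *Consider the hinge loss with any fixed $\gamma\le1/(48s)$, and let $d\ge2s$ and $S\le T$. Against $s$-sparse sequences with $\mathcal S_T\le S$, some $2s$-sparse learner has regret $O(L^4(1+T^{1/3}S^{2/3}))$. Every $(2s-1)$-sparse learner has worst-case regret at least $c\gamma\sqrt{T(1+S)}$.*

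*Proof.* The upper bound is Theorem 1. For the lower bound, let $k=2s-1$. Put $\gamma_0=\rho/48$ if $s\ge2$, and $\gamma_0=1$ if $s=1$. In both cases $\gamma_0\ge1/(48s)$, and Theorem 2 gives regret at least $c\gamma_0\sqrt{T(1+S)}$ at parameter $\gamma_0$.

Now multiply all instances and weights by $\sqrt{\gamma/\gamma_0}\le1$. This turns the problem with parameter $\gamma_0$ into one with parameter $\gamma$, multiplies every loss by $\gamma/\gamma_0$, and does not increase $\mathcal S_T$. □

**Remarks** In the original units the factor $\gamma$ cancels. Against a fixed comparator, removing one weight from a budget of $2s$ thus raises the regret from $O(\frac{R^2}\lambda\log^4T)$ to at least $c\sqrt T$.

## V. An efficient classifier for smooth losses

For the hinge loss, the guarantee of Algorithm 1 cannot be expected in polynomial time. The following proposition uses the original units.

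**Proposition 1.** *Fix $\delta>0$. Unless NP = RP, no polynomial-time $2s$-sparse learner for the regularized hinge loss has regret $\mathrm{poly}(d,R,1/\lambda)\,T^{1-\delta}$ against all fixed $s$-sparse vectors.*

*Proof.* Given $d$ subsets of an $n$-element set, it is NP-hard to distinguish the existence of a cover of size $s$ from the absence of one of size $2s$ [12]. Feed the learner incidence vectors of uniformly random elements, with label $+1$ and $\lambda=1/(2ns)$.

The indicator of a cover of size $s$ has loss $1/(4n)$. A vector whose support is not a cover has expected loss at least $1/n$. For a polynomially large $T$, the regret is at most $T/(4n)$. So if a cover of size $s$ exists, the support used in a random round is a cover with probability at least $1/2$. □

For smooth losses, a few more features allow an efficient learner. Let
$$N_j(v)=\min\Big\{\sum_iv_i^2/q_i:\ q\in[0,1]^d,\ \sum_iq_i\le j\Big\},\qquad 0/0=0,$$
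be the squared $j$-support norm [13]. It is convex and 2-homogeneous. It satisfies $N_j(v)\ge\|v\|^2$, with equality for $j$-sparse $v$. For $k>s$, put
$$\mu=\frac{k-s}{2k},\qquad\varphi(v)=\frac{1-\mu}2N_s(v)+\frac\mu2\|v\|^2.$$
Then $\varphi$ is $\mu$-strongly convex, and it equals $\frac12\|v\|^2$ on $s$-sparse vectors. This relaxation can be rounded with no loss.

**Lemma 4.** *Let $\ell$ be $\kappa$-smooth, $k>s$ and $k(k-s)\ge\kappa s$. For every $v$ there is a random $k$-sparse $w$ such that $\mathbb Ef(w;z)\le\varphi(v)+\ell(v^\top z)$ for all $z\in\mathbb B$.*

*Proof.* If $v$ is $k$-sparse, take $w=v$. Otherwise choose $\tau>0$ so that the numbers $q_i=\min\{1,|v_i|/\tau\}$ sum to $k$, and let $w$ be given by Lemma 1. Each coordinate has variance at most $\tau^2/4$, so
$$\mathbb E\ell(w^\top z)\le\ell(v^\top z)+\kappa\tau^2/4.$$
With $M=\mathbb E\|w\|^2=\sum_iv_i^2/q_i$, it remains to show that $\varphi(v)-M/2\ge\kappa\tau^2/4$.

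For $a>0$, let $\psi_a(x)=\min_{q\in[0,1]}(x^2/q+a^2q)$. This equals $2a|x|$ if $|x|\le a$, and $x^2+a^2$ otherwise. Clearly $N_j(v)\ge\sum_i\psi_a(v_i)-a^2j$. For $a=\tau$ and $j=k$ the right side equals $M$, so $M=N_k(v)$.

For $a\ge\tau$, we have $\psi_a(x)-\psi_\tau(x)\ge2(a-\tau)\min\{|x|,\tau\}$. Also $\sum_i\min\{|v_i|,\tau\}=k\tau$. Taking $a=k\tau/s$ gives
$$N_s(v)-M\ge k\tau^2+2(a-\tau)k\tau-a^2s=\frac{k(k-s)}s\tau^2\ge\kappa\tau^2.\tag{3}$$

Next, let $q^*$ attain $N_s(v)$. Then $q'_i=\min\{1,kq_i^*/s\}$ is feasible for $N_k$, and $1/q_i'-1\le\frac sk(1/q^*_i-1)$. Hence $M-\|v\|^2\le\frac sk(N_s(v)-\|v\|^2)$, that is,
$$2\mu\,(N_s(v)-\|v\|^2)\le N_s(v)-M.\tag{4}$$
By (4) and then (3),
$$\varphi(v)-\frac M2=\frac{N_s(v)-M}2-\frac\mu2\big(N_s(v)-\|v\|^2\big)\ge\frac{N_s(v)-M}4\ge\frac{\kappa\tau^2}4.\qquad\square$$

We use the following result of Wang *et al.* [8, Theorem 3]. For $\mu$-strongly convex, $G$-Lipschitz losses on $\mathbb B$, an efficient deterministic algorithm $\mathcal A$ has shifting regret
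$$O\big(G^2L/\mu+(G^4T\mathcal S_T^2/\mu)^{1/3}L^{4/3}\big)$$
against every sequence in $\mathbb B$. The Lipschitz constant of $\varphi$ grows with $d$, so we do not apply $\mathcal A$ to the relaxed losses directly.

**Algorithm 2: Relaxed sparse classifier**

For $t=1,\dots,T$:

1. Obtain $m_t\in\mathbb B$ from $\mathcal A$.
2. Compute $v_t=\arg\min_v\{\varphi(v)+\|v-m_t\|\}$. Let $\zeta_t\in\partial\varphi(v_t)$ be its optimality certificate, so that $\|\zeta_t\|\le1$ and $\zeta_t^\top(m_t-v_t)=\|m_t-v_t\|$.
3. Predict with the rounding $w_t$ of $v_t$ from Lemma 4.
4. Receive $z_t$ and set $g_t=\zeta_t+\ell'(v_t^\top z_t)z_t$.
5. Pass $Q_t(m)=g_t^\top m+\frac\mu2\|m-v_t\|^2$ to $\mathcal A$.

Besides the call to $\mathcal A$, a round needs one second-order cone program of size $O(d)$, one sort, and a linear-time sampling step.

**Theorem 3.** *Let $\ell$ be $\kappa$-smooth, $k>s$ and $k(k-s)\ge\kappa s$. The last condition holds whenever $k\ge s+\min\{\kappa,\sqrt{\kappa s}\}$. Then Algorithm 2 is $k$-sparse and satisfies*
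$$\mathrm{Regret}^T\le CL^{4/3}X(\mathcal S_T)$$
*against every $s$-sparse sequence.*

*Proof.* By homogeneity, $\|v_t\|^2\le2\varphi(v_t)=\zeta_t^\top v_t\le\|v_t\|$, so $v_t\in\mathbb B$. Thus $Q_t$ is 3-Lipschitz on $\mathbb B$. Since $\|\ell'(v_t^\top z_t)z_t\|\le1$, Step 2 gives $g_t^\top(m_t-v_t)\ge0$, and hence $Q_t(v_t)\le Q_t(m_t)$.

The vector $g_t$ is a subgradient at $v_t$ of the $\mu$-strongly convex function $v\mapsto\varphi(v)+\ell(v^\top z_t)$. This function equals $f_t$ at $u_t$. By Lemma 4,
$$\mathbb Ef_t(w_t)-f_t(u_t)\le g_t^\top(v_t-u_t)-\tfrac\mu2\|v_t-u_t\|^2=Q_t(v_t)-Q_t(u_t)\le Q_t(m_t)-Q_t(u_t).$$
Sum over $t$, apply the guarantee of $\mathcal A$, and use $1/\mu\le4/\alpha$. □

**Remarks** The linear loss is $\kappa$-smooth for every $\kappa$. By Theorem 2, Algorithm 2 is therefore minimax optimal over $\kappa$-smooth losses, up to logarithms, whenever $X(S)\le\sqrt{T(1+S)}$. If $\kappa\le2s$, it reaches the dense rate with $2s$ weights.

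## VI. Related Work

**Sparse online learning** SALC [1], truncated gradient [2] and FOBOS [3] encourage sparsity without bounding the support. Online sparse regression [6], [14] also restricts which features are observed, which we do not. In that model, the efficient agnostic algorithm of [14] assumes a bounded restricted condition number and has regret $\tilde O(T^{2/3})$. Yang and Sun [15] analyze online hard thresholding under statistical assumptions, with a budget quadratic in the condition number. Our bounds require only that the instances be bounded in norm.

**Shifting regret** For convex losses on a convex domain, the optimal rate is $\sqrt{T(1+\mathcal S_T)}$ [16]. For strongly convex losses, the rate $T^{1/3}\mathcal S_T^{2/3}$ is due to Baby and Wang [7], and its dimension-free form to Wang *et al.* [8]. These methods average many models, which does not preserve a support budget.

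**Sparse optimization** For general objectives, sparsity $O(\kappa s)$ suffices offline [9]. Under a small-set expansion hypothesis, the linear dependence on the restricted condition number is necessary [17]. Theorem 3 does not contradict this. Our $\kappa$ bounds the *trace* of the Hessian of the data term, and it can be much larger than the restricted condition number of an empirical risk. The relaxation $N_s$ and roundings of it have been used for offline sparse regression [18]–[20], and the probabilities in Lemma 4 appear in gradient sparsification [21]. Step 2 of Algorithm 2 adapts the constraint reduction of [22].

**Aggregation and minimax analysis** In statistical aggregation, it is known that mixing two models gives fast rates where selecting one does not [23], [24]. Inequality (5) below is a version of the star inequality of [23], [25]. We also use minimax duality for regret [26], sequential symmetrization and chaining [27], offset terms [28], comparator-dependent penalties [29], and covers built from lists of mistakes [30]. The new ingredients are the partial mixing of Lemma 2, the localized bound for drifting paths in Lemma 3, and the construction showing that Lemma 2 is tight.

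## VII. Conclusion

The cost of sparsity in tracking is governed by the number of spare features and does not depend on the dimension. For the regularized hinge loss, the dense rate is recovered exactly when the budget reaches twice the sparsity of the target. For smooth losses, one spare feature restores the dense exponents, and an additive overhead suffices to do so efficiently. The guarantees hold in expectation over the learner's randomness. We leave open the $\log^4T$ gap between the bounds, and the smallest budget at which an efficient learner exists.

## Appendix A: Proof of Lemma 3

Let $a_t$ be bounded and $\mathcal G_{t-1}$-measurable. For fixed $H,x>0$ and a fixed interval $I$,
$$\Pr\Big(\Big|\sum_{t\in I}\varepsilon_ta_t\Big|\ge H\sqrt{2x}\ \text{ and }\ \sum_{t\in I}a_t^2\le H^2\Big)\le2e^{-x}.\tag{A}$$
This follows from the supermartingale $\exp(\eta\sum\varepsilon_ta_t-\frac{\eta^2}2\sum a_t^2)$ with $\eta=\pm\sqrt{2x}/H$. Let $\mathcal D=\{2^i/T: i\ge0,\ 2^i\le32T^2\}$, a set of at most $6T$ numbers.

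**Step 1: covering short paths.** Fix an interval $I$ of length $n$ with first round $t_0$, and fix $D\in\mathcal D$. Call $(u_t)_{t\in I}$ *$D$-local* if $\|u_{t_0}-c_{t_0}\|$ plus its path length on $I$ is at most $D$. Put $\sigma_j=2^{-j}D$.

For $j\ge1$, a *level-$j$ code* is a list of at most $4^j$ pairs $(i,e)\in I\times\{\pm1\}$. At level 0, only the empty list is allowed. There are at most $(3T)^{4^j}$ level-$j$ codes. Each defines the $\mathcal G_{t-1}$-measurable vectors
$$v_t=c_{t_0}+\sigma_j\sum_{(i,e)\text{ in the code},\ i\le t}e\,z_i.$$

We claim that every $D$-local path has a level-$j$ code with $|(u_t-v_t)^\top z_t|\le\sigma_j$ for all $t\in I$. For $j=0$ this is immediate. For $j\ge1$, start from $v=c_{t_0}$. In round $t$, while $|(u_t-v)^\top z_t|>\sigma_j$, add $\sigma_j\operatorname{sgn}((u_t-v)^\top z_t)z_t$ to $v$.

Each update lowers $\|u_t-v\|^2$ by at least $\sigma_j^2$. Let $\Lambda_t$ be $\|u_{t_0}-c_{t_0}\|$ plus the path length up to round $t$, and let $N$ count the updates so far. The inequality
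$$\|u_t-v\|^2+N\sigma_j^2\le\Lambda_t^2$$
is preserved both by updates and by moves of the path. Hence $N\le D^2/\sigma_j^2=4^j$, which proves the claim.

**Step 2: chaining.** Take codes at levels $j$ and $j-1$, with vectors $v_t$ and $v_t'$. Apply (A) to $a_t=\ell(v_t^\top z_t)-\ell(v_t'^\top z_t)$, with $H=3\sigma_j\sqrt n$ and $x=10\cdot4^jL$. Over all $I$, $D$, $j$ and pairs of codes, the failure probability is at most
$$12T^3\sum_{j\ge1}(3T)^{-8\cdot4^j}\le\frac1{2T}.$$
If both codes approximate the same path, then $|a_t|\le3\sigma_j$. Outside the failure event, their link therefore contributes at most $3D\sqrt{20nL}$. Sum the links up to $j=\lceil\log_2T\rceil$. The remaining approximation error is at most $D$. Thus every $D$-local path satisfies
$$\Big|\sum_{t\in I}\varepsilon_t\big(\ell(u_t^\top z_t)-\ell(c_{t_0}^\top z_t)\big)\Big|\le CL^{3/2}D\sqrt n.\tag{A1}$$

Next apply (A) with $x=10L$ to all $I$ and all $H\in\mathcal D$. Except with probability $1/(2T)$,
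$$\sum_{t\in I}\|c_{t_0}-c_t\|^2\le H^2\ \Longrightarrow\ \Big|\sum_{t\in I}\varepsilon_t\big(\ell(c_{t_0}^\top z_t)-\ell(c_t^\top z_t)\big)\Big|\le H\sqrt{20L}.\tag{A2}$$

**Step 3: partitioning time.** Assume that (A1) and (A2) hold. Fix any $u_{1:T}$ and $b$, and let $D_t=\max\{\|u_t-c_t\|,b\}\in[1/T,2]$.

Cut the rounds greedily into at most $1+\mathcal S_T/b$ intervals, each with internal path length at most $b$. Within each, start a new subinterval whenever $D_t$ falls to at most half of its value at the start of the current subinterval. This produces at most $CL(1+\mathcal S_T/b)$ subintervals.

On a subinterval $I$ of length $n$ starting at $t_0$, the path is $2D_{t_0}$-local and $D_t>D_{t_0}/2$. Hence
$$\|c_{t_0}-c_t\|\le2D_{t_0}+D_t\le5D_t.$$
Put $H_I^2=\sum_{t\in I}D_t^2\ge nD_{t_0}^2/4$. Round $2D_{t_0}$ and $5H_I$ up to elements of $\mathcal D$, which at most doubles them. By (A1) and (A2), the subinterval contributes at most $CL^{3/2}H_I$. The Cauchy–Schwarz inequality over the subintervals completes the proof. □## Appendix B: Proof of Theorem 1

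Rounding $z_t$ to $\mathcal Z$ changes the regret by at most 2, so assume $z_t\in\mathcal Z$. By (2), $\mathbb E_{p_t}f_t+V_t\le V_{t-1}$. Summing over $t$ gives
$$\mathrm{Regret}^T\le C_0L^4\Phi(\mathcal S_T)+V_0.$$
Since $\Phi\ge1$, it suffices to prove $V_0\le8$. In the smooth case, read $(\alpha_\kappa,0)$ for $(\alpha,\rho)$ throughout.

**Step 1: duality.** The loss vectors $(f(w;z))_{z\in\mathcal Z}$, for $w\in\mathcal W$, form a compact subset of a finite-dimensional space. So the minimum in (2) is attained, and the minimax theorem gives a distribution $\pi_t$ on $\mathcal Z$, depending on $z_{1:t-1}$, with
$$V_{t-1}=\min_{\mathcal W}F_t+\mathbb E_{z_t\sim\pi_t}V_t,\qquad F_t(w)=\mathbb E_{z\sim\pi_t}f(w;z).$$
Drawing $z_t\sim\pi_t$ successively, we obtain
$$V_0=\mathbb E\sup_{u_{1:T}}\Big\{\sum_t\big(\min_{\mathcal W}F_t-f(u_t;z_t)\big)-C_0L^4\Phi(\mathcal S_T)\Big\}.$$

**Step 2: the gain from spare features.** Let $c_t$ minimize $F_t$ over $\mathcal U$. Put $g(D)=\frac\alpha{16}D^2\,\mathbb 1[D\ge12\rho]$, with $g=0$ if $k=s$. Then
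$$\min_{\mathcal W}F_t\le F_t(u)-g(\|u-c_t\|)\qquad\text{for all }u\in\mathcal U.\tag{5}$$
When $g$ vanishes, this follows from $\mathcal U\subset\mathcal W$. Otherwise, apply (1) to $c_t$ and $u$, average over $\pi_t$, and use $F_t(c_t)\le F_t(u)$.

Write
$$G=\sum_tg(\|u_t-c_t\|),\qquad P=G+C_0L^4\Phi(\mathcal S_T),\qquad h_t(u;z)=\ell(u^\top z)-\ell(c_t^\top z).$$
The regularizer cancels in $F_t(u)-f(u;z_t)$, and $F_t(c_t)-f(c_t;z_t)$ has mean zero. Hence (5) gives
$$V_0\le\mathbb E\sup_{u_{1:T}}\Big\{\sum_t\big(\mathbb E_{z\sim\pi_t}h_t(u_t;z)-h_t(u_t;z_t)\big)-P\Big\}.$$

**Step 3: symmetrization.** Generate $z_t$ by drawing $z_t^+$ and $z_t^-$ independently from $\pi_t$, then a uniform sign $\varepsilon_t$, and setting $z_t=z_t^{\varepsilon_t}$. Given the whole sequence $z_{1:T}$, the unused point $z_t^{-\varepsilon_t}$ has law $\pi_t$. By Jensen's inequality,
$$V_0\le\mathbb E\sup_{u_{1:T}}\{\Sigma-P\},\qquad\Sigma=\sum_t\varepsilon_t\big(h_t(u_t;z_t^-)-h_t(u_t;z_t^+)\big).$$
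Apply Lemma 3 to $(z_t^+)$ and to $(z_t^-)$, where $\mathcal G_{t-1}$ is generated by the first $t$ pairs and the first $t-1$ signs. With probability at least $1-2/T$, all paths and all $b\in[1/T,2]$ satisfy
$$\Sigma\le CL^2\sqrt{(1+\mathcal S_T/b)\sum_t\max\{\|u_t-c_t\|,b\}^2}.\tag{6}$$

**Step 4: choosing the radius.** Assume (6), and write $S=\mathcal S_T$. The choice $b=2$ gives
$$\Sigma\le CL^2\sqrt{T(1+S)}.\tag{7}$$
If $k>s$, we also take
$$b=\max\big\{12\rho,\ 1/T,\ (S/(T\alpha^2))^{1/3}\big\}.$$
Then $(1+S/b)/\alpha\le X(S)$. Moreover, $\sqrt{Tb(b+S)}\le12(X(S)+Y(S))$, as we check for each possible value of $b$:

- If $b=12\rho$, the left side is at most $12Y(S)$.
- If $b=1/T$, then $S\le1$ and the left side is at most 2.
- In the third case, $\sqrt{TbS}=(TS^2/\alpha)^{1/3}$, and $b\sqrt T$ is the geometric mean of the two terms of $X(S)$.

If $b>2$, then (7) already gives $\Sigma\le CL^2(X(S)+Y(S))$. If $b\le2$, the sum in (6) is at most $Tb^2+16G/\alpha$. Therefore
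$$\Sigma-G\le CL^2\sqrt{Tb(b+S)}+CL^2\sqrt{\frac{(1+S/b)G}\alpha}-G\le CL^4\big(X(S)+Y(S)\big).$$
Together with (7), this shows that $\Sigma\le P$ for every path once $C_0$ is large enough. When (6) fails, we still have $\Sigma-P\le4T$. Hence $V_0\le8$. □

## Appendix C: Proof of Theorem 2

Let $A$ and $B$ be disjoint sets of $s$ coordinates, and put $a=\mathbf 1_A/\sqrt s$ and $b=\mathbf 1_B/\sqrt s$. For a scale $\Delta\le1/4$ chosen below, split the rounds into
$$m=\min\{T,\ 1+\lfloor S/(2\Delta)\rfloor\}$$
blocks, each of length at least $T/(2m)$. On each block, the comparator is the better of $\Delta a$ and $\Delta b$. Then $\mathcal S_T\le S$ and
$$\Delta\sqrt{Tm}\ge c\min\big\{\Delta T,\ \sqrt{T\Delta(\Delta+S)}\big\}.\tag{8}$$

We draw the $z_t$ i.i.d. and write $F(w)=\mathbb Ef(w;z_t)$. The learner's expected loss per round is at least the minimum of $F$ over $k$-sparse vectors. A lower bound on the expected regret then holds for some fixed stream. We use Khintchine's inequality $\mathbb E|\sigma^\top v|\ge\|v\|/\sqrt2$ for a vector $\sigma$ of independent signs.

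**Case 1: $\gamma=1$, or the linear loss.** Let $z=\Delta(a+b)+\frac\varepsilon2(a-b)\in\mathbb B$, with a uniform sign $\varepsilon$. Then
$$F(w)\ge1+\tfrac12\|w\|^2-\Delta(a+b)^\top w,$$
with equality at $\Delta a$ and $\Delta b$, where the value is $1-\Delta^2/2$. Each coordinate of $A\cup B$ lowers the right side by at most $\Delta^2/(2s)$. So every $k$-sparse $w$ has $F(w)\ge1-(1+\alpha)\Delta^2/2$.

On a block, the better comparator beats the average of the two by $\frac\Delta2|\sum_t\varepsilon_t|$. Hence
$$\mathbb E\,\mathrm{Regret}^T\ge\tfrac14\Delta\sqrt{Tm}-\tfrac12\alpha\Delta^2T.$$
Choose
$$\Delta=\min\Big\{\frac14,\ \frac18\max\Big\{\frac1{\alpha\sqrt T},\ \Big(\frac S{T\alpha^2}\Big)^{1/3}\Big\}\Big\},$$
with $\Delta=1/4$ if $\alpha=0$. Either $m=T$ or $m\ge\max\{1,S/(2\Delta)\}$, and in both cases $\alpha\Delta\le\frac14\sqrt{m/T}$. The expected regret is thus at least $\frac18\Delta\sqrt{Tm}$.

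By (8) and $S\le T$, this is at least $c\sqrt{T(1+S)}$ when $\Delta=1/4$, and at least $cX(S)$ otherwise.

**Case 2: $s<k<2s$ and $\gamma=\rho/48$.** Put $\Delta=2\gamma=\rho/24$. Let $\Pi$ be the orthogonal projection onto the vectors supported in $A\cup B$ that are orthogonal to $a$ and $b$. Let $\xi=\Pi\sigma/\sqrt{2s}$, where $\sigma$ consists of independent signs on $A\cup B$. With equal probabilities, draw
$$z^{(1)}=\tfrac12(a+b)+\tfrac12\xi\qquad\text{or}\qquad z^{(2)}=-\big(\tfrac14-2\Delta\big)(a+b)+\tfrac\varepsilon4(a-b).$$
Both lie in $\mathbb B$. Each comparator has margin exactly $\gamma$ on $z^{(1)}$, and margin at most $2\Delta^2\le\gamma$ on $z^{(2)}$.

For $z^{(1)}$, use $\max\{0,x\}=(x+|x|)/2$ and the symmetry of $\xi$. For $z^{(2)}$, use $\max\{0,x\}\ge x$. This gives
$$F(w)\ge\tfrac34\gamma+\tfrac12\|w\|^2-\Delta(a+b)^\top w+\tfrac18\mathbb E|\xi^\top w|,\tag{9}$$
with equality at both comparators, where the value is $\frac34\gamma-\frac12\Delta^2$. We show that no $k$-sparse vector does better.

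Let $w_A$ and $w_B$ be the restrictions of $w$ to $A$ and $B$. By Khintchine's inequality,
$$\tfrac18\mathbb E|\xi^\top w|\ge\frac{\|\Pi w\|}{16\sqrt s}\ge\nu\big(\|\Pi w_A\|+\|\Pi w_B\|\big),\qquad\nu=\frac1{24\sqrt s}=\Delta\sqrt{\frac\alpha{1-\alpha}}.$$
Suppose that $w$ uses a fraction $p$ of $A$ and a fraction $q$ of $B$, so that $p+q\le1+\alpha$. Then $|a^\top w_A|\le\sqrt p\,\|w_A\|$, and therefore $\|\Pi w_A\|\ge\sqrt{1-p}\,\|w_A\|$. Minimizing over $\|w_A\|$, the contribution of $A$ to (9) is at least
$$-\tfrac12\big(\Delta\sqrt p-\nu\sqrt{1-p}\big)_+^2\ \ge\ -\tfrac12\big(\Delta^2p-\nu^2(1-p)\big)_+=-\frac{\Delta^2}2\cdot\frac{(p-\alpha)_+}{1-\alpha}.$$
The same bound holds for $B$ with $q$, and coordinates outside $A\cup B$ only increase (9). Since $(p-\alpha)_++(q-\alpha)_+\le1-\alpha$, we conclude that $F(w)\ge\frac34\gamma-\frac12\Delta^2$.

The loss difference between the two comparators is 0 on $z^{(1)}$ and $\pm\Delta/2$ on $z^{(2)}$. Let $Z$ be its sum over a block of length $n$. Then
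$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge c\Delta\sqrt n.$$
So $\mathbb E\,\mathrm{Regret}^T\ge c\Delta\sqrt{Tm}$, and (8) gives the second bound.

**Combining the cases.** For $k=s$ or $k\ge2s$, Case 1 alone gives $c\,\Phi(S)$. Now let $s<k<2s$. If $S\le\rho T$, then $Y(S)\le\sqrt2\rho T$, so Case 2 gives $cY(S)$. If $S>\rho T$, then $Y(S)\le\sqrt2S\le\sqrt2X(S)$. In either situation, the larger of the two lower bounds is at least $c\,\Phi(S)$. □
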